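# Gaussian Kernel K-Means Clustering with Nyström Approximation: Tight Landmark Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method reduces the cost of kernel $k$-means clustering by working with features built from a few landmarks. For arbitrary kernels, about $k/\epsilon$ landmarks are necessary and sufficient for a $1+\epsilon$ approximation ratio. The known hard instances are high-dimensional, so they do not settle the case of the Gaussian kernel on low-dimensional data.

This work shows that, for the Gaussian kernel in any fixed dimension $d$ and for every $k\ge2$, the worst-case number of landmarks is
$$k\,\epsilon^{-d/(d+1)}+\epsilon^{-1},$$
up to powers of $\log(1/\epsilon)$. The lower bound holds for every choice of landmarks from the data and every target rank $s\ge k$. Its first term comes from isoperimetry on a regular grid. The upper bound is attained by a polynomial-time selection rule and does not depend on the number of points, the bandwidth, the diameter, or the coherence.

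Two further examples, both on the real line, concern rank restriction. In the first, $k+1$ landmarks recover the optimal clustering when the rank is restricted, whereas $\Omega(1/\epsilon)$ landmarks are needed when it is not. In the second, exact kernel PCA needs $\Omega(k/\epsilon)$ features, polynomially more than well-chosen landmarks.

**Keywords:** kernel $k$-means clustering, the Nyström method, lower bounds, isoperimetry

## 1 Introduction

Kernel $k$-means clustering finds groups that are not linearly separable by clustering the images of the data under a feature map $\phi$. Given $n$ points in $\mathbb R^d$, it seeks a partition $J=\{S_1,\dots,S_k\}$ that minimizes
$$\mathrm{cost}(J)=\sum_{j=1}^k\sum_{x\in S_j}\Big\|\phi(x)-\frac1{|S_j|}\sum_{y\in S_j}\phi(y)\Big\|^2. \tag{1}$$
We write $\mathrm{OPT}$ for the minimum. The objective depends only on the $n\times n$ kernel matrix $\mathbf K$, which is too large to work with when $n$ is large.

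Wang, Gittens, and Mahoney (2019) analyzed the following remedy. Choose $c$ data points, called *landmarks*, and form the Nyström approximation of $\mathbf K$ from the corresponding columns. Truncate it to a rank $s$ with $k\le s\le c$. Then run linear $k$-means on the resulting $s$-dimensional features. They proved a $1+O(\epsilon)$ approximation ratio for $s=k/\epsilon$ and $c=\tilde O(k/\epsilon^2)$, with an additional coherence factor under uniform sampling. Musco and Musco (2017) obtained $c=\tilde O(k/\epsilon)$, and Fernández, Woodruff, and Yasuda (2019) showed that this order cannot be improved for arbitrary kernels.

That lower bound uses the linear kernel in dimension $k/\epsilon$. In contrast, all the experiments of Wang et al. use the Gaussian kernel, and their motivating example lies in the plane. When the data fit within a few bandwidths, the Gaussian kernel matrix has very fast spectral decay. When they are spread over many bandwidths, it need have none. How far can the number of landmarks be reduced for the Gaussian kernel in fixed dimension, with no assumption on the data?

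The answer is $k\epsilon^{-d/(d+1)}+\epsilon^{-1}$, up to logarithms. The exponent has a geometric explanation. Suppose a cluster fills a cube whose side is $L$ bandwidths. Its centroid lowers the cost of its points by a fraction of about $L^{-d}$, and a fraction $1/L$ of this saving is lost at the boundary. Replacing the cube by a much smaller one therefore changes the cost by a fraction of order $L^{-d-1}$. A $1+\epsilon$ approximation must resolve cubes of side $L=\epsilon^{-1/(d+1)}$, and each such cube takes about $L^d$ landmarks. The term $1/\epsilon$ pays for a diffuse background cluster, and it is paid only once.

### 1.1 Contributions

We prove a lower bound for the algorithm of Wang et al. under their own criterion, the true cost of the returned partition (Theorem 1). The landmarks and the target rank may be chosen with full knowledge of the data. A companion bound allows landmarks anywhere in $\mathbb R^d$, provided that the centers lie in their span (Theorem 2).

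We give a polynomial-time selection rule that matches these bounds up to powers of $\log(1/\epsilon)$ (Theorem 3). Apart from such factors, it improves on $k/\epsilon$ by a factor of $\min\{k,\epsilon^{-1/(d+1)}\}$.

Wang et al. left open whether their rank restriction is necessary, and observed that a large target rank can harm the clustering. We show that rank restriction cannot change the worst-case exponents. On individual instances, however, it can reduce the number of landmarks from $\Omega(1/\epsilon)$ to $k+1$ (Theorem 4).

### 1.2 Relation to Prior Work

The closest results are the three cited above. The existence of $O(k/\epsilon)$ good landmarks for any kernel also follows from the sampling lemma of Inaba, Katoh, and Imai (1994). Lower bounds of order $k/\epsilon$ are known for column selection (Deshpande and Vempala, 2006; Guruswami and Sinop, 2012) and for the number of principal components in linear $k$-means (Cohen et al., 2015). None of these concerns the Gaussian kernel in fixed dimension.

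Analyses that exploit smoothness (Belkin, 2018; Altschuler et al., 2019) give additive errors and depend on the ratio of diameter to bandwidth. Statistical analyses of Nyström $k$-means (Calandriello and Rosasco, 2018) are also additive. Random Fourier features give relative error with $\mathrm{poly}(\epsilon^{-1}\log k)$ dimensions (Cheng et al., 2023). They do not use landmarks, and our lower bounds do not apply to them.

Several of our tools are borrowed. Cutting along a shifted grid goes back to Hochbaum and Maass (1985). Transferring a $\gamma$-approximation through an additive offset follows Cohen et al. (2015) and Wang et al. (2019). Lemma 11 bounds the number of Gaussian components by the rank of a Hankel-type matrix. This is a classical idea, and Ma, Wu, and Yang (2024) use a Toeplitz version for mixtures. Lemma 13 uses the description of the Gaussian feature space by entire functions (Steinwart, Hush, and Scovel, 2006). It is similar in spirit to the relative singular value bounds of Beckermann and Townsend (2017).

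### 1.3 Paper Organization

Section 2 fixes notation. Section 3 states the lower bounds and the selection rule. Section 4 compares restricted and unrestricted features, and Section 5 concludes. All proofs are in the appendices.

## 2 Notation

Table 1 lists the main parameters.

| Symbol | Meaning |
|---|---|
| $n$ | number of data points, counted with multiplicity |
| $d$ | dimension of the data, regarded as fixed |
| $k$ | number of clusters |
| $c$ | number of distinct landmarks |
| $s$ | target rank |

*Table 1: Parameters.*

**Constants.** The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d$.

**The kernel.** After rescaling the data, the bandwidth is one and $\kappa(x,y)=e^{-|x-y|^2/2}$. The reproducing kernel Hilbert space is $\mathcal H$, and $\phi(x)=\kappa(x,\cdot)$. Thus $\|\phi(x)\|=1$ and $\langle f,\phi(x)\rangle=f(x)$.

**Gains.** A set $S$ of data points has centroid $\mu_S=|S|^{-1}\sum_{x\in S}\phi(x)$ and *gain*
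$$g(S)=|S|\,\|\mu_S\|^2=\frac1{|S|}\sum_{x,y\in S}\kappa(x,y)=\max_{\nu\in\mathcal H}\sum_{x\in S}\big(2\nu(x)-\|\nu\|^2\big). \tag{2}$$
Empty clusters are allowed and have centroid and gain zero. With $G(J)=\sum_jg(S_j)$, we have $\mathrm{cost}(J)=n-G(J)$.

**Nyström features.** For a landmark set $Z$, let $P_Z$ be the orthogonal projection onto $\mathcal H_Z=\mathrm{span}\{\phi(z):z\in Z\}$. Let $\mathbf C$ hold the columns of $\mathbf K$ indexed by $Z$, and let $\mathbf W$ be the kernel matrix of $Z$. The Nyström approximation $\mathbf C\mathbf W^\dagger\mathbf C^T$ is the Gram matrix of the vectors $P_Z\phi(x)$. Its rank-$s$ truncation is the Gram matrix of the vectors $\psi(x)=P\phi(x)$, where $P$ projects onto an $s$-dimensional subspace of $\mathcal H_Z$. Ties in the truncation may be broken arbitrarily.

Put $\tilde g(S)=|S|\,\|P\mu_S\|^2\le g(S)$ and $\tilde G(J)=\sum_j\tilde g(S_j)$. A *Nyström clustering* for $(Z,s)$ is an optimal $k$-means partition of the features $\psi(x)$, or equivalently a maximizer of $\tilde G$.

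**Cells.** Tile $\mathbb R^d$ by cubes $Q$ of diameter $1/2$, called *cells*, and put $A_0=\sup_y\sum_Q\sup_{x\in Q}\kappa(x,y)$. Then $1\le A_0<\infty$, and two facts follow.

- **(C1)** If $S$ has at most $\tau$ points in each cell, then $\sum_{y\in S}\kappa(x,y)\le A_0\tau$ for all $x$. Hence $g(S)\le A_0\tau$, and $\sum_{y\in S}f(y)^2\le A_0\tau\|f\|^2$ for all $f\in\mathcal H$.
- **(C2)** For every $S$ and $\theta>0$, the set $\{x:\mu_S(x)>\theta\}$ meets at most $A_0/\theta$ cells.

## 3 Main Results: Lower and Upper Bounds on the Number of Landmarks

Section 3.1 presents the two lower bounds. Section 3.2 shows that they are attained.

### 3.1 Lower Bounds

**Theorem 1 (Landmarks from the Data).** *Let $d\ge1$, $k\ge2$, and $0<\epsilon\le1/2$. There is a data set in $\mathbb R^d$ with the following property. Let $Z$ be any set of $c$ data points, and let $k\le s\le c$. If some Nyström clustering $J$ for $(Z,s)$ satisfies $\mathrm{cost}(J)\le(1+\epsilon)\mathrm{OPT}$, then*
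$$c\ \gtrsim\ \frac{k\,\epsilon^{-d/(d+1)}}{\log^{d/2}(1/\epsilon)}+\frac1\epsilon .$$

**Remark 1.** It would not be enough to show that few landmarks approximate the centroids poorly. The objective (1) recomputes the centroids, and even exponentially small features could in principle induce the right partition. The proof in Appendix A shows that the optimum of the feature problem is a wrong partition.

Some methods place landmarks off the data, and some keep centers that lie in the span of the landmarks (for the latter, see Chitta et al., 2011). The next result, proved in Appendix B, covers this setting with no logarithmic loss.

**Theorem 2 (Arbitrary Landmarks).** *Let $d,k\ge1$ and $0<\epsilon\le1/2$. There is a data set in $\mathbb R^d$ with the following property. If $Z\subset\mathbb R^d$ has $c$ points and $\nu_1,\dots,\nu_k\in\mathcal H_Z$ satisfy $\sum_x\min_j\|\phi(x)-\nu_j\|^2\le(1+\epsilon)\mathrm{OPT}$, then*
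$$c\ \gtrsim\ k\,\epsilon^{-d/(d+1)}+\epsilon^{-1}.$$

### 3.2 A Matching Selection Rule

Algorithm 1 uses two published subroutines. First, maximizing $g$ over the subsets of a given set is a densest subgraph problem with nonnegative weights. It can be solved in strongly polynomial time (Gallo, Grigoriadis, and Tarjan, 1989).

Second, for any matrix $\mathbf X$ and integers $c\ge r$, one can find in deterministic polynomial time $c$ columns whose span approximates $\mathbf X$ with squared Frobenius error at most $\frac{c+1}{c+1-r}\|\mathbf X-\mathbf X_r\|_F^2$. Here $\mathbf X_r$ is the best rank-$r$ approximation (Guruswami and Sinop, 2012, Theorem 1.1).

> **Algorithm 1: Landmark Selection for Gaussian Kernel $k$-Means.**
>
> **Input:** the data, $k$, and $\epsilon\le1/8$. Set $L=\epsilon^{-1/(d+1)}$, $N=\lceil kL^d+1/\epsilon\rceil$, and $R=\sqrt{2\log(16/\epsilon)}$.
>
> **Step 1: Populous cells.** Mark the $\lceil4A_0k\rceil+2N$ cells that contain the most points. Let $\Omega_1$ be the data within distance $R$ of a marked cell.
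>
> **Step 2: Dense boxes.** Tile $\mathbb R^d$ by cubes of side $L$, called *boxes*, with a uniformly random shift. Score each nonempty box by the largest gain of a subset of its points. Select the $\lceil(2^{d+6}A_0+1)k\rceil$ boxes of highest score. Let $\Omega_2$ be the data in them.
>
> **Step 3: Column selection.** Set $r=\lceil A_1N\log^d(1/\epsilon)\rceil$, for a constant $A_1$ depending only on $d$. Apply the Guruswami–Sinop algorithm to the feature vectors of $\Omega=\Omega_1\cup\Omega_2$, and return $2r$ landmarks.
>
> If a step has fewer candidates than it asks for, it takes all of them.

**Theorem 3 (Upper Bound).** *Let $0<\epsilon\le1/2$, and run Algorithm 1 with $\epsilon$ divided by a suitable constant depending only on $d$. On any data set in $\mathbb R^d$, it uses polynomially many arithmetic operations and kernel evaluations, and returns*
$$c\ \lesssim\ \big(k\,\epsilon^{-d/(d+1)}+\epsilon^{-1}\big)\log^d(1/\epsilon)$$
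*data points $Z$. With probability at least $0.9$, for every $\gamma\ge1$, every $\gamma$-approximate $k$-means partition $J$ of the features $P_Z\phi(x)$ satisfies*
$$\mathrm{cost}(J)\le\gamma(1+\epsilon)\,\mathrm{OPT}.$$
*On the same event, $\mathcal H_Z$ contains $k$ centers of cost at most $(1+\epsilon)\mathrm{OPT}$.*

**Remark 2.** Earlier analyses preserve the cost of every partition. The proof in Appendix C only keeps one nearly optimal partition visible. This suffices because projection never increases a gain, and it is what permits fewer than $k/\epsilon$ features.

## 4 Comparison of Restricted and Unrestricted Features

Theorem 1 allows any target rank $s\ge k$, while Theorem 3 uses no truncation. In the worst case, rank restriction therefore saves at most logarithmic factors. On a given data set, it can be essential.

**Theorem 4 (Rank Restriction Can Be Necessary).** *There is an absolute constant $\beta>0$ such that, for every $k\ge2$ and $0<\epsilon\le\beta$, some data set on the line has both of the following properties.*

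1. *For some $k+1$ landmarks from the data and $s=k$, the Nyström clustering is unique and has cost $\mathrm{OPT}$.*
2. *For any $c$ landmarks from the data with $k\le c\le\beta/\epsilon$, and $s=c$, every Nyström clustering has cost greater than $(1+\epsilon)\mathrm{OPT}$.*

For fixed $k$, Theorem 3 shows that this separation is the largest possible up to a logarithm. In the example, the landmarks underestimate the centroid of a diffuse cluster. This tips a close decision toward splitting a different cluster. Truncation removes the direction along which the split would occur.

Truncation cannot replace the selection of landmarks, however. Taking all data points as landmarks gives exact kernel PCA (KPCA), which gains nothing from low dimension.

**Proposition 5 (KPCA).** *For every $k\ge3$ and $\epsilon>0$, there is a data set on the line such that, for all $k\le s\le k/(700\epsilon)$, every optimal $k$-means partition of the top $s$ KPCA features has cost greater than $(1+\epsilon)\mathrm{OPT}$.*

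On the same data, Theorem 3 succeeds with $O\big((k/\sqrt\epsilon+1/\epsilon)\log(1/\epsilon)\big)$ features. Both results of this section are proved in Appendix D.

## 5 Conclusion

For the Gaussian kernel in fixed dimension, Nyström $k$-means needs $k\epsilon^{-d/(d+1)}+\epsilon^{-1}$ landmarks in the worst case, up to logarithmic factors. The exponent approaches that of arbitrary kernels as $d$ grows.

Theorems 1 and 3 still differ by a factor of up to $\log^{3d/2}(1/\epsilon)$, and the constants deteriorate quickly with $d$. Algorithm 1 runs in polynomial time, but we do not claim that it is faster than leverage score sampling. Attaining the same bound in nearly linear time remains open.

## Appendix A. Proof of Theorem 1

Section A.1 gives three lemmas. Sections A.2 and A.3 treat the two terms of the bound, and Section A.4 combines them.

### A.1 Technical Lemmas

Put $\Theta=\sum_{v\in\mathbb Z^d}e^{-|v|^2/2}$, so that $\Theta>2$.

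**Lemma 6.** *Every nonempty finite $S\subset\mathbb Z^d$ satisfies $\Theta-g(S)\ge|S|^{-1/d}$. A lattice cube with $L^d$ points satisfies $\Theta-g(S)\lesssim1/L$.*

*Proof.* By (2),
$$|S|\big(\Theta-g(S)\big)=\sum_{x\in S}\ \sum_{y\in\mathbb Z^d\setminus S}\kappa(x,y).$$
The inequality of Loomis and Whitney (1949) says that the sizes of the $d$ projections of $S$ onto coordinate hyperplanes have product at least $|S|^{d-1}$. So in some coordinate direction, at least $|S|^{1-1/d}$ lattice lines meet $S$. Each line contributes two pairs at distance one, and $2e^{-1/2}>1$.

For a cube, at most $\|v\|_1L^{d-1}$ points $x\in S$ have $x+v\notin S$. Summing over $v$ gives the second claim. ∎

The *grid instance* is $\{1,\dots,kL\}\times\{1,\dots,L\}^{d-1}$ with $L=\lfloor\epsilon^{-1/(d+1)}\rfloor$. It has $n=kL^d$ points, and $\epsilon\,\mathrm{OPT}\le\epsilon n\le k/L$.

**Lemma 7.** *There are $\alpha,L_0>0$, depending only on $d$, such that the following holds on the grid instance when $L\ge L_0$. Let $\{S_j\}$ be a partition, and let $h_j\le g(S_j)$ satisfy $n-\sum_jh_j\le(1+\epsilon)\mathrm{OPT}$. Then at least $0.9k$ clusters have $h_j\ge1$ and $|S_j|\ge\alpha L^d$.*

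*Proof.* Comparing with the partition into $k$ cubes gives $\sum_j(\Theta-h_j)\le Ak/L$ for some $A\lesssim1$. The terms are nonnegative, so at least $0.9k$ of them are at most $10A/L$. If $L\ge10A$, these clusters have $h_j\ge1$. They are therefore nonempty, and Lemma 6 gives $|S_j|\ge(L/10A)^d$. ∎

The next fact is standard.

**Lemma 8.** *Consider $k$-means on more than $k$ distinct weighted points, where a weight may be divided among clusters, either arbitrarily or in integer parts. In an optimal solution, every part is strictly closer to its own centroid than to any other. In particular, no point is divided.*

*Proof.* The optimal cost is positive. Hence the clusters are nonempty and have distinct centroids, since a spare center would lower the cost. If a part were equally close to another centroid, it would differ from that centroid and could be moved there at no cost. Recomputing the centroids would then lower the cost. ∎

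### A.2 The Grid Instance

We prove that $c\gtrsim kL^d/\log^{d/2}(1/\epsilon)$. Since $c\ge k$, we may assume that $L$ exceeds any given constant.

**Few points are visible.** By Poisson summation, the function $\sum_{v\in\mathbb Z^d}e^{-|v|^2/2}e^{i\omega\cdot v}$ has a positive minimum $\lambda$. Hence $\mathbf W\succeq\lambda\mathbf I$, and every data point satisfies
$$\|\psi(x)\|^2\le\|P_Z\phi(x)\|^2\le\lambda^{-1}\sum_{z\in Z}\kappa(x,z)^2\le\lambda^{-1}\Theta\,e^{-\mathrm{dist}(x,Z)^2/2}.$$
Call $x$ *visible* if $\|\psi(x)\|>L^{-2d}$. The number of visible points is $\lesssim c\log^{d/2}L$. It suffices to derive a contradiction from the assumption that this number is at most $\alpha kL^d/80$.

Let $J$ be a Nyström clustering with $\mathrm{cost}(J)\le(1+\epsilon)\mathrm{OPT}$. Call a cluster *faint* if its size is between $\alpha L^d$ and $10L^d$, and at most $\alpha L^d/8$ of its points are visible. By Lemma 7 and counting, each of the three conditions fails for at most $k/10$ clusters. So at least $0.7k$ clusters are faint, and in particular at least two.

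**Faint clusters have negligible gain.** Let $S$ be the faint cluster with the largest $\tilde g$, let $T$ be its set of visible points, and let $S'$ be another faint cluster. Replacing $S,S'$ by $T,(S\setminus T)\cup S'$ cannot increase $\tilde G$, so $\tilde g(T)\le2\tilde g(S)$. Since $|T|\le|S|/8$,
$$\sqrt{|S|\,\tilde g(S)}=\Big\|\sum_{x\in S}\psi(x)\Big\|\le\sqrt{|T|\,\tilde g(T)}+L^{-2d}|S|\le\tfrac12\sqrt{|S|\,\tilde g(S)}+L^{-2d}|S|.$$
Therefore every faint cluster has $\tilde g\le\zeta:=40L^{-3d}$.

**Two bounds on the feature cost.** Let $\tilde E$ be the optimal $k$-means cost of the features. Merging $S$ and $S'$ gives $k-1$ clusters whose feature cost lies in $[\tilde E,\tilde E+2\zeta]$. Making any one point the $k$-th cluster lowers this cost by at least the squared distance from that point to its centroid. Every such squared distance is thus at most $2\zeta$, and $\tilde E\le2\zeta n$.

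On the other hand, $\mathbf W$ is a principal submatrix of $\mathbf C\mathbf W^\dagger\mathbf C^T$. By interlacing, the Gram matrix of the features has $s\ge k$ eigenvalues that are at least $\lambda$. Suppose $m\le0.3k$ clusters are not faint. Their normalized indicator vectors are orthonormal, so their total $\tilde g$ is at most the sum of the top $m$ eigenvalues. Since $\tilde E$ is the trace of the Gram matrix minus $\tilde G(J)$, we get $\tilde E\ge0.7k\lambda-k\zeta$.

Together, the two bounds give $0.7\lambda\le(2L^d+1)\zeta$. This is false for large $L$.

### A.3 A Near Tie on the Line

**The separated limit.** Our examples on the line consist of groups placed at mutual distances at least $\Delta$. We compute in the limit $\Delta\to\infty$, where different groups have orthogonal features. To justify this, note that there are finitely many choices of $(Z,s,J)$ and that $\mathbf W$ has an invertible limit. Moreover, a limit of best rank-$s$ approximations is a best rank-$s$ approximation of the limit. So for all large $\Delta$, every Nyström clustering is also one for the limit instance, under some tie-breaking. The true costs converge as well.

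**The instance.** Let $u\in\{0,5/6\}$, let $w$ be a large multiple of $6$, and let $m$ be large in terms of $w$ and $k$. This appendix needs only $u=0$. The other value is used in Appendix D. The feature vectors are:

- $w$ copies each of $\mathbf a$ and $\mathbf b$, placed so that $\langle\mathbf a,\mathbf b\rangle=t:=\frac14-\frac{u^2}{12}-\frac1{6w}$;
- $uw$ copies of $\mathbf e$;
- $(3-u)w$ distinct points, called *dust*;
- $m$ copies each of $k-2$ points, called *anchors*.

All other inner products between distinct vectors are zero. Let $\mathbf v$ be the sum of the dust and the copies of $\mathbf e$, so that $\|\mathbf v\|^2=u^2w^2+(3-u)w$.

Define two partitions, both of which give each anchor its own cluster. The remaining clusters are
$$J_1:\ \{\mathbf a,\mathbf b\},\ \{\mathbf e,\text{dust}\};\qquad J_2:\ \{\mathbf a\},\ \{\mathbf b,\mathbf e,\text{dust}\}.$$
Apart from the anchors, their gains are $w(1+t)+\frac{\|\mathbf v\|^2}{3w}$ and $w+\frac{w^2+\|\mathbf v\|^2}{4w}$. Hence
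$$G(J_1)-G(J_2)=\frac{\|\mathbf v\|^2-u^2w^2-2w}{12w}=\frac{1-u}{12}. \tag{3}$$

**Lemma 9.** *There are absolute constants $\rho,w_0>0$ such that, for $w\ge w_0$ and large $m$, every partition $J\ne J_1$ has $\mathrm{cost}(J)\ge\mathrm{cost}(J_1)+\rho$.*

*Proof.* First let $k=2$, and consider partitions $J$ of cost at most $\mathrm{cost}(J_1)+1$ as $w\to\infty$. Replacing the dust by the origin changes each gain by at most one. So, along subsequences, the proportions in the clusters converge to an optimal clustering of $\mathbf a,\mathbf b,\mathbf e,\mathbf 0$ with weights $1,1,u,3-u$. By Lemma 8, this clustering divides no point.

For $u=0$, the only possibilities are $J_1$, $J_2$, and the mirror image of $J_2$ that exchanges $\mathbf a$ and $\mathbf b$. For $u=5/6$, the limiting gains, up to this symmetry, are:

| Cluster not containing $\mathbf 0$ | $\{\mathbf a,\mathbf b\}$ or $\{\mathbf a\}$ | $\{\mathbf e\}$ | $\{\mathbf a,\mathbf e\}$ | $\{\mathbf a,\mathbf b,\mathbf e\}$ |
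|---|---|---|---|---|
| Total gain | $\frac{5+u^2}4$ | $u+\frac{2+2t}{5-u}$ | $\frac{1+u^2}{1+u}+\frac1{4-u}$ | $\frac{2+2t+u^2}{2+u}$ |
| Rounded value | $1.424$ | $1.406$ | $1.240$ | $1.087$ |

The limit is therefore one of the same three partitions, say $J'$. Both clusters of $J$ have size $\Omega(w)$, so the dust components of their centroids have norm $O(w^{-1/2})$. The strict inequalities of Lemma 8 thus persist for large $w$. That is, with the centroids of $J$ held fixed, each point saves a positive constant on moving to its cluster in $J'$. Together with (3), this proves the lemma for $k=2$, with some constant $\rho_0\le1/4$.

Now let $k>2$ and $\mathrm{cost}(J)<\mathrm{cost}(J_1)+\rho_0/2$. As $m\to\infty$, each anchor has a centroid within distance $o(1)$. Every other point is at squared distance $2-o(1)$ from these $k-2$ centroids, and at most $2$ from the remaining two. Assigning it to the nearer of those two raises the total cost by at most $o(1)$.

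By the case $k=2$, this assignment is $J_1$, and the two centroids are within $w^{-1/2}$ of those of $J_1$. The latter are $(\mathbf a+\mathbf b)/2$ and $u\mathbf e/3+O(w^{-1/2})$. Direct computation now shows that every point prefers its cluster in $J_1$ by at least $1/3$ in squared distance. Hence $J=J_1$. ∎

**Lemma 10.** *Let $w$ be large, let $Z$ contain at most $w$ dust points, and let $s\ge k$. Suppose that $P$ fixes $\phi(z)$ for every landmark $z$ that is not dust. Then $J_1$ is not a Nyström clustering.*

*Proof.* We have $\|P\mathbf v\|^2\le u^2w^2+w$. If both $\mathbf a$ and $\mathbf b$ are landmarks, the calculation in (3), with $P\mathbf v$ in place of $\mathbf v$, gives $\tilde G(J_1)-\tilde G(J_2)\le-1/12$.

If exactly one is a landmark, say $\mathbf a$, then $t\le1/4$ gives
$$\tilde G(J_1)-\tilde G(J_2)\le\frac{w(1+t)^2}2-w+\frac{\|P\mathbf v\|^2}{12w}\le-\frac{7w}{32}+\frac{w+1}{12}<0.$$

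If neither is a landmark, the two non-anchor clusters of $J_1$ have total $\tilde g$ equal to $\|P\mathbf v\|^2/(3w)$. Let $T$ consist of the non-anchor points that coincide with a landmark. Then $|T|\le2w$ and $\tilde g(T)\ge\|P\mathbf v\|^2/(2w)$. Since $s>k-2$, the projection $P$ has positive rank on the span of $T$, so some point of $T$ has $\|\psi(x)\|^2\ge1/(2w)$. Use the better of $T$ and $\{x\}$ as one cluster, and the other non-anchor points as the second. This gives a total of at least $\max\{\|P\mathbf v\|^2,1\}/(2w)$, which is strictly larger. ∎

### A.4 Completing the Proof of Theorem 1

Section A.2 gives the first term. For the second, we may assume that $\epsilon$ is small, because $c\ge2$. Use the instance of Section A.3 with $u=0$, and let $w$ be the largest multiple of $6$ below $\rho/(10\epsilon)$. Since $\mathrm{OPT}\le5w$, Lemma 9 shows that $J_1$ is the only partition of cost at most $(1+\epsilon)\mathrm{OPT}$.

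The Nyström matrix is block diagonal. Its non-dust block has rank at most $k$ and nonzero eigenvalues at least $3w/4$. Its dust block has eigenvalues zero and one. Every truncation with $s\ge k$ therefore retains the whole non-dust block, and Lemma 10 forces $c>w\gtrsim1/\epsilon$.

Choosing the instance that corresponds to the larger term proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### B.1 Sums of Few Gaussians

Landmarks off the data may be arbitrarily close together, so $\mathbf W$ can be arbitrarily ill-conditioned. A rank argument replaces the bound $\mathbf W\succeq\lambda\mathbf I$.

**Lemma 11.** *Let $F(x)=\sum_{z\in Z}v_z\kappa(x,z)$, with $|Z|=c$ and vector coefficients $v_z$. There is a set $Y$ of at most $c$ points, at mutual distances at least one, such that for all $x$,*
$$|F(x)|\lesssim\sum_{y\in Y}|F(y)|\,e^{-|x-y|}.$$

*Proof.* Call $y$ a *peak* if $F(y)\ne0$ and $|F(x)|\le|F(y)|e^{|x-y|}$ for all $x$. If $F(x)\ne0$, let $y$ maximize $|F(y)|e^{-|x-y|}$. Then $|F(x)|\le|F(y)|e^{-|x-y|}$, and $y$ is a peak by the triangle inequality.

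Let $Y$ be a finite set of peaks at mutual distances at least $R_0\ge1$. For $y,y'\in Y$, define
$$M_{yy'}=\frac{\big\langle F(y),F(\frac{y+y'}2)\big\rangle}{|F(y)|^2}\,e^{-|y-y'|^2/8}=\sum_{z\in Z}\frac{\langle F(y),v_z\rangle}{|F(y)|^2}\,e^{-|y-z|^2/4}\,e^{-|y'-z|^2/4}.$$
The equality is the parallelogram law, and it shows that $M$ has rank at most $c$. The diagonal entries are one, and $|M_{yy'}|\le e^{|y-y'|/2-|y-y'|^2/8}$. For a large enough $R_0\lesssim1$, the matrix is strictly diagonally dominant and hence invertible. Thus $|Y|\le c$.

Take $Y$ maximal. Every peak $y'$ is then within $R_0$ of some $y\in Y$, and $|F(y')|\le e^{R_0}|F(y)|$. The lemma follows, with constant $e^{2R_0}$. ∎

**Lemma 12.** *For any $c$ points $Z\subset\mathbb R^d$, with $P=P_Z$, and any disjoint finite sets $S_1,\dots,S_k\subset\mathbb Z^d$, we have $\sum_j|S_j|\,\tilde g(S_j)\lesssim c$.*

*Proof.* Let $f_j=P_Z\sum_{x\in S_j}\phi(x)$ and $F=(f_1,\dots,f_k)$. The sum in question is $D=\sum_j\|f_j\|^2=\sum_j\sum_{x\in S_j}f_j(x)$. By Lemma 11, the Cauchy–Schwarz inequality, and (C1),
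$$D\le\sum_{x\in\mathbb Z^d}|F(x)|\lesssim\sum_{y\in Y}|F(y)|\le\Big(c\sum_j\sum_{y\in Y}f_j(y)^2\Big)^{1/2}\lesssim\sqrt{cD}.\qquad∎$$

### B.2 Completing the Proof of Theorem 2

Assign each point to its nearest center. The resulting partition $J$ satisfies $n-\tilde G(J)\le(1+\epsilon)\mathrm{OPT}$, because $P_Z\mu_S$ is the best center for $S$ in $\mathcal H_Z$.

On the grid instance with $L\ge L_0$, apply Lemma 7 with $h_j=\tilde g(S_j)$ and then Lemma 12. This gives $c\gtrsim kL^d$.

Next, take any $n=\max\{k,\lfloor1/(2\epsilon)\rfloor\}$ distinct lattice points. Then $\epsilon\,\mathrm{OPT}\le1/2$, so $G(J)-\tilde G(J)\le1/2$. Every nonempty cluster has $g\ge1$, and hence $\tilde g\ge1/2$. Lemma 12 gives $c\gtrsim n\gtrsim k+1/\epsilon$. This supplies the second term, and also the first when $L<L_0$. ∎

## Appendix C. Proof of Theorem 3

Section C.1 shows that Step 3 represents the points of $\Omega$ with an error that is small relative to $\mathrm{OPT}$. Section C.2 shows that representing these points is enough.

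### C.1 Relative-Error Compression

An additive approximation of the kernel would not suffice, because $\mathrm{OPT}/n$ can be arbitrarily small. The following lemma instead improves any given subspace by a prescribed factor.

**Lemma 13.** *Let $U\subset\mathcal H$ have dimension at most $k$, let $X$ be a finite set of cell centers, and let $0<\delta\le1/2$. There is a subspace $U'$ of dimension $\lesssim k+|X|\log^d(1/\delta)$ such that*
$$\mathrm{dist}(\phi(x),U')\le\delta\cdot\mathrm{dist}(\phi(x),U)\qquad\text{whenever }\ \mathrm{dist}(x,X)^2\le8\log(1/\delta).$$

*Proof.* We allow complex-valued functions. Up to a constant factor, $\|f\|^2=\int|\hat f(\omega)|^2e^{|\omega|^2/2}\,d\omega$, and every $f\in\mathcal H$ extends to an entire function on $\mathbb C^d$. For $b>0$, Plancherel's theorem gives
$$\int_{\mathbb C^d}|f(x+iy)|^2e^{-b|y|^2}\,dx\,dy=A_{d,b}\int|\hat f(\omega)|^2e^{|\omega|^2/b}\,d\omega. \tag{4}$$
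For $b=2$, this is a constant multiple of $\|f\|^2$. We use parameters $B,\varrho\ge1$ and an integer $\ell$, chosen below.

**High frequencies.** Let $e_1,\dots,e_{2d}$ be the signed coordinate vectors. Partition frequency space into $[-B,B]^d$ and $2d$ sets, with $\omega\cdot e_j\ge B$ on the $j$-th. This gives a linear decomposition $f=f_0+\sum_{j=1}^{2d}f_j$. Put $h_j(x)=e^{-iBe_j\cdot x}f_j(x)$ for $j\ge1$. On the $j$-th set we have $|\omega-Be_j|^2\le|\omega|^2-B^2$, so
$$\|h_j\|\le e^{-B^2/4}\|f\|. \tag{5}$$

**Low frequencies.** Put $\chi(x)=\sum_{q\in X}e^{-|x-q|^2/8}$ and $h_0=\chi f_0$. This function lies in $\mathcal H$, since $\hat f_0$ has compact support and $\hat\chi$ decays like $e^{-2|\omega|^2}$. Write $z=x+iy$, and define the measure $d\sigma=|f_0(z)|^2e^{-3|y|^2/2}\,dx\,dy$. Applying (4) with $b=3/2$ and with $b=2$ gives
$$\sigma(\mathbb C^d)\lesssim e^{dB^2/6}\|f\|^2,\qquad\|h_0\|^2\lesssim\int\Big(\sum_{q\in X}e^{-|z-q|^2/8}\Big)^2d\sigma .$$
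The last integrand is $\lesssim1$ everywhere. It is $\lesssim e^{-\varrho^2/8}$ outside the balls $\mathbb B(q,\varrho)\subset\mathbb C^d$ with $q\in X$.

Suppose that all derivatives of $f_0$ of order less than $\ell$ vanish at every $q\in X$. Homogeneous holomorphic polynomials of different degrees are orthogonal on balls. Hence the integral of $|f_0|^2$ over $\mathbb B(q,\varrho)$ is at most $4^{-\ell}$ times its integral over $\mathbb B(q,2\varrho)$. It follows that
$$\sigma(\mathbb B(q,\varrho))\le4^{-\ell}e^{6\varrho^2}\sigma(\mathbb B(q,2\varrho)).$$
Each point lies in $\lesssim\varrho^d$ of the larger balls, so
$$\|h_0\|^2\lesssim\big(e^{-\varrho^2/8}+\varrho^d\,4^{-\ell}e^{6\varrho^2}\big)\,e^{dB^2/6}\,\|f\|^2. \tag{6}$$
Choose $B^2$, then $\varrho^2$, then $\ell$ as sufficiently large multiples of $\log(1/\delta)$. By (5) and (6), we obtain $\|h_j\|\le\frac\delta{4d}\|f\|$ for $j\ge1$, and $\|h_0\|\le\frac{\delta^2}2\|f\|$.

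**The subspace.** Let $V$ consist of the real functions $f\in\mathcal H$ that satisfy the vanishing conditions and for which $h_0,\dots,h_{2d}$ are all orthogonal to $U$. These are at most $2|X|\ell^d+2(2d+1)k$ continuous real linear conditions. Put $U'=V^\perp$.

For $x$ as in the statement, $\chi(x)\ge\delta$. For $f\in V$, we have $|h_j(x)|\le\|h_j\|\,\mathrm{dist}(\phi(x),U)$. Therefore
$$|f(x)|\le\frac{|h_0(x)|}{\chi(x)}+\sum_{j=1}^{2d}|h_j(x)|\le\delta\,\|f\|\,\mathrm{dist}(\phi(x),U).$$
The supremum of $|f(x)|$ over unit vectors $f\in V$ equals $\mathrm{dist}(\phi(x),U')$. ∎

Apply the lemma with $\delta=\epsilon/16$ and with $U$ the span of the optimal centroids. Let $X$ contain the centers of the marked cells and of the cells that meet a selected box, so that $|X|\lesssim N$. Every point of $\Omega$ is within $2R=\sqrt{8\log(1/\delta)}$ of $X$. For a suitable $A_1$, the feature vectors of $\Omega$ thus have a rank-$r$ approximation with squared error at most $\delta^2\mathrm{OPT}$. Step 3 loses at most a factor of two, so
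$$\sum_{x\in\Omega}\|\phi(x)-P_Z\phi(x)\|^2\le\epsilon\,\mathrm{OPT}. \tag{7}$$

### C.2 Structure of an Optimal Clustering

In this section $P=P_Z$.

**Lemma 14.** *With probability at least $0.9$, we have $(n-\mathrm{OPT})-\max_J\tilde G(J)\lesssim\epsilon\,\mathrm{OPT}$.*

*Proof.* Fix an optimal partition $\{S_j\}$ with centroids $\mu_j$ and gains $g_j$, and put $\tau=\mathrm{OPT}/N$. By the choice of $N$, both $\tau$ and $k\tau/L$ are at most $\epsilon\,\mathrm{OPT}$.

A point $x\in S_j$ with $\mu_j(x)\le1/4$ pays at least $1/2$, so there are at most $2\,\mathrm{OPT}$ such points. By (C2), the other points lie in at most $4A_0k$ cells. Hence every unmarked cell contains at most $\tau$ points. If $\mathrm{OPT}=0$, all points lie in $\Omega$ and (7) proves the lemma. So assume $\mathrm{OPT}>0$, in which case no $S_j$ is empty.

Call $S_j$ *weak* if $g_j<8A_0\tau$. Call it *strong* if it is not weak and $\|\mu_j\|^2\ge\epsilon/2$. Any other cluster has gain at most $\epsilon$ times its cost $|S_j|(1-\|\mu_j\|^2)$. The other clusters therefore have total gain at most $\epsilon\,\mathrm{OPT}$.

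Let $S_j$ be strong, and let $x$ be a data point outside $\Omega_1$. Splitting $S_j$ between unmarked and marked cells, and using (C1), gives
$$\mu_j(x)\le\frac{A_0\tau}{|S_j|}+e^{-R^2/2}\le\tfrac14\|\mu_j\|^2. \tag{8}$$

**Case 1: at most one cluster is weak.** We show that the optimal partition itself loses little gain under projection. The clusters that are not strong lose at most their total gain, which is $\lesssim\epsilon\,\mathrm{OPT}$.

For strong $S_j$, put $D_j=S_j\setminus\Omega_1$ and $p_j=|D_j|/|S_j|$. Let $S_i$ be a strong cluster of least gain. Move its center to the origin of $\mathcal H$, which costs $g_i$. Reassign the sets $D_j$ of all other strong clusters to the origin. By (8), each point of $D_j$ saves $\|\mu_j\|^2-2\mu_j(x)\ge\|\mu_j\|^2/2$. Optimality gives $\sum_{j\ne i}p_jg_j\le2g_i$, and therefore
$$\sum_{j\text{ strong}}p_j\le3 .$$
By the Cauchy–Schwarz inequality,
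$$g_j-\tilde g(S_j)=\frac{\big\|(I-P)\sum_{x\in S_j}\phi(x)\big\|^2}{|S_j|}\le2\sum_{x\in S_j\cap\Omega_1}\|(I-P)\phi(x)\|^2+2p_j\,g(D_j).$$
By (C1), $g(D_j)\le A_0\tau$. Summing and using (7), the strong clusters lose at most $2\epsilon\,\mathrm{OPT}+6A_0\tau$.

**Case 2: at least two clusters are weak.** We construct $k-1$ disjoint subsets of $\Omega$ whose total gain is nearly optimal. Put $A_2=64A_0^2$.

We first show that $\|\mu_j\|\le1/4$ implies $g_j\le A_2\tau$. This is clear if $S_j$ is weak. Otherwise, assign two weak clusters to the origin, at a cost of at most $16A_0\tau$. Place the freed center at $\phi(y)$, for a point $y\in S_j$ in some cell $Q$. Each point of $S_j\cap Q$ paid at least $9/16$ and now pays at most $2-2e^{-1/8}\le1/4$. Optimality gives $|S_j\cap Q|\le64A_0\tau$, and (C1) proves the claim.

*Clusters with $g_j>A_2\tau$ are trimmed.* They have $\|\mu_j\|^2>1/16$, so they are strong. Let
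$$T_j=\{x\in S_j:\mu_j(x)>\tfrac14\|\mu_j\|^2\}.$$
By (8), $T_j\subset\Omega_1$. By (C2), $T_j$ meets at most $64A_0$ cells, and hence at most $2^{d+6}A_0$ boxes. Taking $\nu=\mu_j$ in (2) shows that $g(T_j)\ge g_j$, because only negative terms were removed.

*The remaining clusters are cut.* Discard one weak cluster. For each of the others, let $T_j$ be the intersection of $S_j$ with a box, chosen to have the largest gain. This gain is at least the size-weighted average over the boxes. So $g(T_j)\ge g_j-\xi_j$, where
$$\xi_j=\frac1{|S_j|}\sum_{\substack{x,y\in S_j\\ \text{in different boxes}}}\kappa(x,y).$$
The random tiling separates $x$ and $y$ with probability at most $\|x-y\|_1/L$. Write $m_Q=|S_j\cap Q|$. Using $2m_Qm_{Q'}\le m_Q^2+m_{Q'}^2$, and then $\kappa\ge e^{-1/8}$ within a cell, we obtain
$$\mathbb E\,\xi_j\lesssim\frac1{L|S_j|}\sum_Qm_Q^2\lesssim\frac{g_j}L\lesssim\frac\tau L .$$
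By Markov's inequality, $\sum_j\xi_j\lesssim k\tau/L$ with probability at least $0.9$.

*Pieces in unselected boxes are replaced.* The sets $T_j$ together meet at most $2^{d+6}A_0k$ boxes. If some nonempty box is unselected, at least $k$ selected boxes therefore meet none of these sets. Replace each cut piece that lies in an unselected box by the best subset of one such selected box, using a different box each time. By the ranking in Step 2, no gain decreases.

We now have $k-1$ disjoint subsets of $\Omega$. Their total gain falls short of $n-\mathrm{OPT}$ by $\lesssim\tau+k\tau/L$. By (7) and the Cauchy–Schwarz inequality, projection lowers this total by at most $\epsilon\,\mathrm{OPT}$. The remaining points form a $k$-th cluster, for which $\tilde g\ge0$. ∎

### C.3 Completing the Proof of Theorem 3

After rescaling $\epsilon$, Lemma 14 gives a partition $J^*$ with $n-\tilde G(J^*)\le(1+\epsilon)\mathrm{OPT}$. Its projected centroids are the required centers in $\mathcal H_Z$.

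Put $\eta=\sum_x\|\phi(x)-P_Z\phi(x)\|^2\ge0$. The feature cost of any partition $J$ is $n-\eta-\tilde G(J)$. If $J$ is $\gamma$-approximate for the features, then
$$\mathrm{cost}(J)\le n-\tilde G(J)\le\gamma\big(n-\eta-\tilde G(J^*)\big)+\eta\le\gamma(1+\epsilon)\mathrm{OPT}.$$
There are at most $2r$ landmarks. The algorithm solves at most $n$ densest subgraph problems and one column selection problem, so it runs in polynomial time. ∎

## Appendix D. Proofs of Theorem 4 and Proposition 5

Both proofs use the separated limit of Section A.3.

### D.1 Proof of Theorem 4

Use the instance of Section A.3 with $u=5/6$, and choose $w$ as in Section A.4. By Lemma 9, $J_1$ is optimal, and it is the only partition of cost at most $(1+\epsilon)\mathrm{OPT}$. When $s=c\le w$, Lemma 10 applies. This proves the second claim.

For the first claim, take $\mathbf a,\mathbf b,\mathbf e$ and the anchors as landmarks. The nonzero eigenvalues of the Nyström matrix are $m$ (repeated $k-2$ times), $w(1+t)$, $5w/6$, and $w(1-t)$. For large $w$ we have $1-t<0.81$, so truncation to rank $k$ removes exactly the direction $\mathbf a-\mathbf b$.

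The features now take $k+1$ distinct values: $(\mathbf a+\mathbf b)/2$, $\mathbf e$, $\mathbf 0$, and the anchors. By Lemma 8, an optimal partition merges the cheapest pair. Merging weights $w_1,w_2$ at distance $D$ costs $\frac{w_1w_2}{w_1+w_2}D^2$. For large $w$ and $m$, the costs divided by $w$ are approximately:

| Pair | $\mathbf e$ and $\mathbf 0$ | $\frac{\mathbf a+\mathbf b}2$ and $\mathbf 0$ | $\frac{\mathbf a+\mathbf b}2$ and $\mathbf e$ | any pair with an anchor |
|---|---|---|---|---|
| Cost | $0.602$ | $0.620$ | $0.939$ | more than $1$ |

The unique Nyström clustering is therefore $J_1$. ∎

### D.2 Proof of Proposition 5

Let $m=\lfloor k/(700\epsilon)\rfloor$. We may assume $m\ge k$, since otherwise there is nothing to prove. Take $k$ isolated points of multiplicity $98$, and $m$ isolated pairs. In each pair, the multiplicities are $88$ and $33$, and the kernel value is $1/2$. Thus $n\le219m$.

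A pair has nonzero eigenvalues $99$ and $22$. A subset of a pair with multiplicities $i,j$ has gain $(i^2+ij+j^2)/(i+j)$. This function is convex, so its maximum is attained at a corner. The maximum is $97$, attained by the whole pair. The gain of a union of orthogonal groups is the size-weighted average of their gains. Giving $k-1$ of the isolated points their own clusters therefore yields $G\ge98(k-1)+97$.

For $k\le s\le m$, the top $s$ eigenvectors are supported on the pairs. The features vanish on all the isolated points and take at least $s+1>k$ distinct values. By Lemma 8, an optimal partition of the features puts all the isolated points in one cluster. It therefore has $G\le98+97(k-1)$. Its cost exceeds $\mathrm{OPT}$ by at least $k-2\ge k/3>\epsilon n\ge\epsilon\,\mathrm{OPT}$. ∎
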